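# Knapsack Faces in the Finely Discretized Scheduling Problem of a Single Thermostatically Controlled Load

Claude

*Autonomous unpublished manuscript*

**Summary.** Euler discretization with $n$ steps turns the day-ahead scheduling of an ON/OFF air conditioner into a mixed integer linear program whose linear relaxation is inexact. We ask whether there are loads for which some other formulation of moderate size is exact. Fix any load, any horizon and any continuous ambient temperature forecast. Assume only that the load can hold its upper comfort limit with a duty cycle strictly between 0 and 1, and that, left OFF, it reaches this limit before the horizon ends. We prove that for all large $n$, every knapsack polytope in at most $n^{\gamma}$ variables is affinely isomorphic to a face of the convex hull of the feasible schedules. Here $\gamma>0$ is an absolute constant. Hence every exact linear or semidefinite formulation has size $2^{n^{\Omega(1)}}$. Moreover, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time algorithm schedules this one load optimally when the energy budget and the prices of the $n$ steps are given in binary.

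## 1 Introduction

A load serving entity (LSE) can lower its day-ahead energy bill by choosing when the thermostatically controlled loads (TCLs) of its customers run. Halder et al. [1] posed this as an optimal control problem with ON/OFF inputs, comfort ranges and an energy budget. They reported that the mixed integer linear program (MILP) obtained by Euler discretization took more than a day of computation for two homes. They attributed the difficulty to the coupling of the loads through the budget, and noted that the linear program (LP) obtained by relaxation is not exact.

An inexact relaxation can often be repaired with extra inequalities or variables, and there are reasons to expect this here. A load has one state and one binary input. If the heat gain is treated as independent of the indoor temperature, then $O(n)$ inequalities describe the convex hull of the $n$-step schedules. The effect neglected in that approximation is of relative size $1/n$ per step. This leads to our question: *for which loads does the convex hull of the feasible schedules keep a small exact description as the time step is refined?* We show that, under mild operating assumptions, there is no such load.

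### Related Work

The relaxed continuous-time problem is analyzed in [1] and by Fontes et al. [2]. Mathieu et al. [3] consider load-by-load MILPs without a budget. For lossless heat buffers, Fink and Hurink [4] minimize cost in polynomial time. Buchheim [5] gives small extended formulations for binary controls with bounded variation or dwell-time constraints. He also shows that, unless $\mathrm P=\mathrm{NP}$, general linear constraints on the switching times admit no small formulation compatible with discretization.

Single-item production planning is NP-hard [6]; see [7] for models with storage losses. Pokutta and Van Vyve [8] and Avis and Tiwary [9] construct knapsack polytopes without small linear formulations, building on Fiorini et al. [10]. Billera and Sarangarajan [11] realize all 0/1 polytopes as faces of traveling salesman polytopes. The hardness proofs in [5, 6, 8, 9] choose the numbers that appear in the constraints. We have no such freedom, since the load and the weather are given and determine a single polytope for each $n$.

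Our proof uses values of polynomials with coefficients in $\{-1,0,1\}$. At a fixed point of $(1,2)$, these values are dense in $\mathbb R$ exactly when the point is not a Pisot number [12]. We need a quantitative statement, without exceptions, at points tending to 1. Polynomials with a zero of high multiplicity at 1 go back to Bloch and Pólya [13]; see also [14]. Prescribing the multiplicity is a form of the Prouhet–Tarry–Escott problem, for which Hua [15] bounded the number of terms. We need to control the degree as well. Solutions of that problem are used in a hardness reduction for codes in [16].

### Contributions of This Paper

For every load and forecast satisfying the assumptions of Section 2.2, and all large $n$, we show that the schedule polytope has every knapsack polytope in at most $n^\gamma$ variables as a face (Theorem 4). This gives unconditional lower bounds on linear and semidefinite formulations, and a conditional lower bound on algorithms (Theorem 5). No physical parameter is tuned or perturbed, and no coupling between loads is used. The main tool, Theorem 2, says that changing a few well separated control values can shift the temperature by a prescribed small amount with extremely high accuracy.

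Sections 2 and 3 set up the model and the polytope. Section 4 proves the approximation result, and Section 5 constructs the faces. Section 6 derives the lower bounds and discusses their scope. Section 7 concludes.

### Notation

We identify a polynomial with its coefficient vector, whose norms are $\|\cdot\|_1$ and $\|\cdot\|_2$. The multiplicity of the zero of $R$ at $x=1$ is $\operatorname{mult}(R)$. A *window* is a set of consecutive integers in $\{1,\dots,n\}$. A *knapsack polytope* in $m$ variables is the convex hull of the points of $\{0,1\}^m$ in a closed halfspace. The determinant of a lattice is its covolume in its linear span.

## 2 Model

### 2.1 Dynamics of the Load

As in [1], the indoor temperature obeys
$$\dot\theta=-\alpha(\theta-\widehat\theta_a)-\beta P u,\qquad u\in\{0,1\},$$
on a horizon $[0,T]$. Here $\alpha,\beta,P>0$, and $\widehat\theta_a$ is the ambient temperature forecast. The comfort range is $[L,U]$ with $L<U$, and the initial temperature is $\theta_0\in[L,U]$.

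### 2.2 Assumptions

The quantities just listed are called the *data*. They are fixed throughout, need not be rational, and satisfy the following conditions.

- **A1.** The forecast is continuous, and $0<\alpha(\widehat\theta_a-U)<\beta P$ on $[0,T]$.
- **A2.** With $u\equiv0$, the temperature reaches $U$ at some time $T_0<T$.

For instance, the example in [2] has $T=24$, $[L,U]=[18,22]$, $\widehat\theta_a=30$, $\alpha=0.1$ and $\beta P=2$. It satisfies both conditions for every $\theta_0\in[L,U]$.

## 3 Problem Formulation

### 3.1 The Schedule Polytope

Divide the horizon into $n$ slots of length $h:=T/n$. A schedule $u\in\{0,1\}^n$ is *feasible* if the Euler iterates
$$\theta_t=\theta_{t-1}-\alpha h\big(\theta_{t-1}-\widehat\theta_a((t-1)h)\big)-\beta Ph\,u_t,\qquad t=1,\dots,n,$$
all lie in $[L,U]$. The *schedule polytope* $\mathcal P_n$ is the convex hull of the feasible schedules. Given prices $\widehat\pi_t$ and an energy budget of $E$ ON slots, the MILP of [1] for one load is
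$$\text{minimize }\sum_{t=1}^n\widehat\pi_tu_t\quad\text{over feasible }u\text{ with }\sum_{t=1}^nu_t=E.\tag{1}$$

### 3.2 Normalization

For $n\ge2\alpha T$, set
$$\rho:=\frac1{1-\alpha h},\qquad S_t:=\rho^t\,\frac{U-\theta_t}{\beta Ph},\qquad v_t:=\frac{\alpha(\widehat\theta_a((t-1)h)-U)}{\beta P},\qquad W:=\frac{U-L}{\beta Ph}.$$
The dynamics and the comfort constraints become
$$S_t=S_{t-1}+\rho^t(u_t-v_t),\qquad 0\le S_t\le\rho^tW.\tag{2}$$
Note that $W$ is proportional to $n$. Put $\varepsilon:=\rho-1$ and $G:=e^{2\alpha T}$. By A1, there is $\nu>0$, independent of $n$, such that
$$\frac{\alpha T}n\le\varepsilon\le\frac{2\alpha T}n,\qquad 1\le\rho^t\le G,\qquad \nu\le v_t\le1-\nu\qquad(1\le t\le n).\tag{3}$$
Thus an ON slot raises $S$, and an OFF slot lowers it, by an amount in $[\nu,G]$. Finally, fix $T_1\in(T_0,T)$ and let $n_1:=\lceil nT_1/T\rceil$.

Below, an integer $B$ measures precision in bits. "Large $B$" means that $B$ exceeds a threshold depending on the data and on the exponent $c$ in the statement, but not on $n$. Constants depending on the data are then at most $B$, so all *exponents* can be chosen independently of the data.

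**Remark 1. The lossless case.** Suppose $\rho$ is replaced by 1 in (2). The constraints then bound the partial sums $u_1+\dots+u_t$. Rounding these bounds inward gives a totally unimodular system which, with $0\le u\le1$, describes the convex hull by $4n$ inequalities.

## 4 Shifting the Temperature by a Prescribed Amount

By (2), adding a vector $e$ with entries in $\{-1,0,1\}$ to a schedule shifts all later values of $S$ by $\sum_te_t\rho^t$. This section shows that such shifts are very finely spread.

### 4.1 Polynomials with Controlled Multiplicity

A polynomial with a zero of high multiplicity at 1 is small at $\rho$. To keep it from being too small, we also need an upper bound on the multiplicity. Part (i) below is the classical pigeonhole argument [13]. Part (ii) provides the upper bound.

**Theorem 1.** *Let $k\ge1$ be an integer and $d:=(4k)^6$. There are nonzero integer polynomials $Z$ and $R$ of degree less than $d$ such that*

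*(i) $Z$ has coefficients in $\{-1,0,1\}$, $Z(0)=1$, and $\operatorname{mult}(Z)\ge k$;*

*(ii) $\|R\|_1\le d^2$ and $k\le\operatorname{mult}(R)<3k$.*

*Proof.* A polynomial $\sum_{i<d}r_ix^i$ is divisible by $(x-1)^k$ if and only if its moments $\sum_ir_ii^j$ vanish for $0\le j<k$. Note also that $\log_2d\le12k$.

(i) The $2^d$ vectors in $\{0,1\}^d$ have at most $(d^k+1)^k\le2^{13k^3}<2^d$ different moment vectors. Subtract two with equal moments, and divide the difference by its lowest signed monomial.

(ii) Let $\Gamma\subset\mathbb Z^d$ be the lattice of vectors whose first $k$ moments vanish. It has rank $d-k$. The determinant of the integer kernel of an integer matrix with independent rows is at most the product of the row lengths. Hence
$$\det\Gamma\le\prod_{j<k}d^{\,j+1/2}=d^{k^2/2}.$$

*Step 1: Short vectors span most of $\Gamma$.* Choose $b_1,b_2,\ldots\in\Gamma$ for as long as possible, each at a distance in $(0,2\sqrt d\,]$ from the span of its predecessors. By subtracting integer combinations of the predecessors, we make all Gram–Schmidt coefficients at most $1/2$ in absolute value. Then $\|b_j\|_2\le2d$, so $\|b_j\|_1\le d^2$.

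Let $V$ be the real span of the $b_j$, let $\Gamma':=\Gamma\cap V$, and let $q:=d-k-\dim V$. The projection of $\Gamma$ orthogonal to $V$ is a lattice of rank $q$ with no nonzero vector of length at most $2\sqrt d$. By Minkowski's theorem, a lattice of rank $q\ge1$ and determinant $D$ has a nonzero vector of length at most $\sqrt q\,D^{1/q}$. The projection therefore has determinant at least $2^q$, and
$$2^q\det\Gamma'\le\det\Gamma\le d^{k^2/2}.\tag{4}$$
An integer lattice has determinant at least 1, so $q\le6k^3$.

*Step 2: High multiplicity forces length.* Let $\kappa:=3k$, and let $A=\sum_{j\le i}r_jx^j$ be a real polynomial of degree $i\ge2\kappa^3$ with $\operatorname{mult}(A)\ge\kappa$. We claim that
$$\|A\|_2^2\ge r_i^2\Big(1+\frac{\kappa^2}{2i}\Big).\tag{5}$$
Let $f(x):=\sum_{l<\kappa}(2l+1)\mathsf P_l(2x-1)$, where $\mathsf P_l$ are the Legendre polynomials. Then $f(1)=\kappa^2$, $\int_0^1f^2=\kappa^2$, and $|f|\le\kappa^2$ on $[0,1]$. The function $f^2$ has at most $2\kappa$ monotone pieces there, so its total variation is at most $2\kappa^5$. Thus
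$$\sum_{j<i}f(j/i)^2\le i\kappa^2+2\kappa^5\le2i\kappa^2.$$
Since $\deg f<\kappa$, we have $\sum_{j\le i}r_jf(j/i)=0$. The Cauchy–Schwarz inequality gives $r_i^2\kappa^4\le2i\kappa^2\sum_{j<i}r_j^2$, which is (5).

*Step 3: Comparing determinants.* Suppose every $b_j$ is divisible by $(x-1)^\kappa$. Then so is every element of $V$. Take an echelon basis of $\Gamma'$, with strictly increasing degrees, and orthogonalize it in that order. The resulting vectors lie in $V$ and keep their degrees and their nonzero integer leading coefficients. Each has length at least 1, and (5) applies to those of degree at least $2\kappa^3$.

Only $k+q$ of the degrees $0,\dots,d-1$ are absent, and $2\kappa^3+k+q\le61k^3\le\sqrt d$. The factors in (5) decrease with $i$, and $1+x\ge e^{x/2}$ on $[0,1]$. Therefore
$$(\det\Gamma')^2\ge\prod_{i=\sqrt d}^{d-1}\Big(1+\frac{\kappa^2}{2i}\Big)\ge\exp\Big(\frac{\kappa^2}4\ln\sqrt d\Big)=d^{\,9k^2/8}.$$
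This contradicts (4). So some $b_j$ has multiplicity less than $3k$, and we take it as $R$. ∎

### 4.2 Sparse Signed Sums

We now evaluate these polynomials at powers of $\rho$. The polynomials $R$ supply values of every order of magnitude. The polynomial $Z$ then spreads large coefficients over separate slots.

**Theorem 2.** *For each integer $c\ge1$ there is $C=C(c)$ such that the following holds for large $B$ and all $n\ge B^C$. Let $I$ be a window of at least $n/B^c$ slots, and let $|y|\le B^c$. Then there is $e\in\{-1,0,1\}^I$ with*
$$\Big|\sum_{t\in I}e_t\rho^t-y\Big|\le2^{-B}.$$
*Moreover, $e$ has at most $B^C$ nonzero entries, and any two of them are at least $n/B^C$ slots apart.*

*Proof.* Put
$$d:=(4B)^6,\qquad\lambda_1:=d^{-5}B^{-c},\qquad\lambda_0:=\lambda_1^{13}.$$
By (3), we may take $C$ so large that $\varepsilon\le\lambda_0/(8d^2)$. For large $B$ we also have $d\lambda_1/\varepsilon<|I|/2$.

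*Step 1: Values of every size.* Let $R$ be an integer polynomial of degree less than $d$, with $\|R\|_1\le d^2$ and multiplicity $\kappa\ge1$. Define $N_R(\lambda):=\max_{[1,1+\lambda]}|R|$. For $0<\lambda\le1/d$,
$$\Big(\frac{\lambda}{2d^2}\Big)^{\kappa}\le N_R(\lambda)\le(d^4\lambda)^\kappa.\tag{6}$$
For the lower bound, apply Markov's inequality $N_{R'}(\lambda)\le(2d^2/\lambda)N_R(\lambda)$ to $\kappa$ successive derivatives, and use that $R^{(\kappa)}(1)$ is a nonzero integer. For the upper bound, Taylor's formula gives $N_R(\lambda)\le(d\lambda)^\kappa\|R\|_1(1+\lambda)^d\le3d^2(d\lambda)^\kappa$.

For $1\le k\le B$, let $R_k$ be given by Theorem 1(ii). By (6),
$$N_{R_k}(\lambda_0)\le\lambda_1^{12k},\qquad N_{R_k}(\lambda_1)\ge\lambda_1^{6k}.$$
The intervals $[\lambda_1^{12k},\lambda_1^{6k}]$, $1\le k\le B$, cover $[4^{-B},\lambda_1^6]$. By continuity, each $\sigma\in[4^{-B},\lambda_1^6]$ equals $N_{R_k}(\lambda)$ for some $k$ and some $\lambda\in[\lambda_0,\lambda_1]$.

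Let $x^*$ attain this maximum, and let $\rho^j$ be the largest power of $\rho$ not exceeding $x^*$. Then $x^*-\rho^j\le2\varepsilon$, and Markov's inequality yields
$$\sigma\ge|R_k(\rho^j)|\ge\sigma-2\varepsilon\,\frac{2d^2}{\lambda_0}\,\sigma\ge\frac\sigma2.\tag{7}$$
Since $j\le\lambda_1/\varepsilon$, the polynomial $R_k(x^j)$ has degree less than $|I|/2$.

*Step 2: Approximation with integer coefficients.* Let $t_0:=\min I$, and start with the remainder $y\rho^{-t_0}$. While the remainder $r$ satisfies $|r|>4^{-B}$, apply (7) with $\sigma=\min(|r|,\lambda_1^6)$, and subtract whichever of $\pm R_k(\rho^j)$ has the sign of $r$. Each such operation either reduces $|r|$ by at least $\lambda_1^6/2$ or at least halves it. Summing the polynomials used gives an integer polynomial $A$ with
$$\deg A<|I|/2,\qquad|A(\rho)-y\rho^{-t_0}|\le4^{-B},\qquad\|A\|_1\le M:=d^2\big(2B^c\lambda_1^{-6}+2B\big).$$
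The number $M$ is bounded by a power of $B$ whose exponent depends only on $c$.

*Step 3: Spreading the coefficients.* Let $Z$ be given by Theorem 1(i) with $k=B$, and put
$$J:=\lfloor\lambda_1/(2\varepsilon)\rfloor,\qquad K:=\lfloor J/(4Md^2)\rfloor.$$
Enlarging $C$, we have $K\ge n/B^C$ and $Md\le B^C$. Write $A$ as a sum of at most $M$ signed monomials. One at a time, replace each $\pm x^t$ by
$$\pm x^t\big(1-Z(x^j)\big)\qquad\text{for some }j\text{ with }K\le j\le J.$$
The new exponents have the form $t+ij$ with $1\le i<d$, so they are at least $K$ apart. We choose $j$ so that they are also at distance at least $K$ from all exponents placed earlier. Each earlier exponent and each $i$ exclude at most $2K$ values of $j$. Since $K+2KMd^2<J$, a valid choice exists.

The resulting polynomial has coefficients in $\{-1,0,1\}$, at most $Md$ terms, and degree less than $|I|/2+dJ<|I|$. Multiply it by $x^{t_0}$, and let $e$ be its coefficient vector. As $\rho^j\le1+\lambda_1$, inequality (6) gives $|Z(\rho^j)|\le d^{-B}$. The total error is at most $G4^{-B}+MGd^{-B}$, which is below $2^{-B}$ for large $B$. ∎

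## 5 Faces of the Schedule Polytope

### 5.1 Prescribing the Right-Hand Sides

The right-hand sides of the comfort constraints are dictated by the weather. The next theorem shows that, on a suitable face, they can be chosen almost at will. Between two consecutive free slots, we let the temperature make one excursion toward $U$ and adjust the height of that excursion.

**Theorem 3.** *For each integer $c\ge1$ there is $C=C(c)$ such that the following holds for large $B$ and all $n\ge B^C$. Let*
$$n_1<t_1<\dots<t_p<t_{p+1}:=n+1,\qquad t_{i+1}-t_i\ge n/B^c,$$
*and let $b_i\in\{0,1\}$ and $\mu_i\in[-1,2G]$ for $i\le p$. Then the controls outside the free slots $t_1,\dots,t_p$ can be fixed so that the schedule is feasible if and only if*
$$\sum_{j\le i}\rho^{t_j}(u_{t_j}-b_j)\ge-\widetilde\mu_i,\qquad i=1,\dots,p,\tag{8}$$
*where the $\widetilde\mu_i$ are constants with $|\widetilde\mu_i-\mu_i|\le2^{-B}$.*

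*Proof.* Call $\{t_i,\dots,t_{i+1}-1\}$ the $i$th segment. In its first half, after $t_i$, choose $2B$ disjoint windows of at least $n/B^{c+2}$ slots each. Theorem 2, with precision $3B$, gives vectors $e^1,\dots,e^{2B}$ supported in these windows such that
$$\Big|\sum_te^l_t\rho^t-G2^{-l}\Big|\le2^{-3B}.$$
The subset sums of these $2B$ values approximate every number in $[0,G]$ to within $G4^{-B}+2B8^{-B}\le2^{-B}$. Let $Q$ be a power of $B$ that bounds the total size of their supports in any one segment, and put $H:=(2Q+8)G$.

We use the *holding rule*: switch ON in slot $t$ if and only if $S_{t-1}<H$. By (3), the zone $[H-G,H+G]$ is invariant under this rule. From outside the zone, $S$ moves toward it by at least $\nu$ per slot and cannot jump over it. We now build a reference schedule, with trajectory $\overline S$, in order of time.

*Step 1: Before $t_1$.* Apply the holding rule. Then $\overline S$ stays in $[0,\max(S_0,H+G)]$, which lies in $[0,W]$ if $C$ is large. It also enters the zone by slot $n_1$. From below, this takes at most $H/\nu$ slots. From above, the load remains OFF until it enters. By A1 and A2, the continuous OFF trajectory exceeds $U$ at some time before $T_1$. For large $n$ so does its Euler approximation, so remaining OFF up to slot $n_1$ would make $\overline S$ negative.

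*Step 2: A provisional schedule on segment $i$.* Assume inductively that $|\overline S_{t_i-1}-H|\le3G$. Set $u_{t_i}=b_i$. Set $u_t=0$ wherever some $e^l_t=1$, and $u_t=1$ wherever some $e^l_t=-1$. Use the holding rule in the rest of the first half. Throughout this half, $|\overline S_t-H|\le(Q+4)G$.

In the second half, stay OFF until $\overline S\le\mu_i$ for the first time, and then return to the holding rule. The lowest value reached lies in $(\mu_i-G,\mu_i]$. The descent and the return to the zone take at most $5H/\nu$ slots, so they fit into the half segment if $C$ is large.

*Step 3: Correcting the minimum.* Freeze this provisional schedule. Adding any subset of the vectors $e^l$ keeps it binary, and shifts the whole second half of the trajectory by the corresponding subset sum. Choose the subset that brings the lowest value to some $\widetilde\mu_i$ within $2^{-B}$ of $\mu_i$.

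In the first half we now have $|\overline S_t-H|\le(2Q+4)G$, so $\overline S_t\ge4G>\widetilde\mu_i$. Thus the minimum of $\overline S$ over the segment is $\widetilde\mu_i$, and its maximum is at most $2H$. Its last value is within $3G$ of $H$, which continues the induction.

*Step 4: Releasing the free slots.* If the free slots take arbitrary values, then on segment $i$ the difference $S_t-\overline S_t$ equals the left side of (8). So $S_t\ge0$ holds on that segment if and only if the $i$th inequality holds. The other comfort constraint is automatic, because $p\le B^c$ and $S_t\le2H+pG\le W$ for large $C$. ∎

### 5.2 Prescribing the Weights

The weights $\rho^{t_j}$ in (8) are still dictated by the load. We change them by tying many slots to a single binary variable, whose weight is then a signed sum as in Theorem 2. This gives the main result.

**Theorem 4.** *There is an absolute constant $\gamma>0$ with the following property. For any data satisfying A1 and A2, all sufficiently large $n$, and all $m\le n^\gamma$, every knapsack polytope in $m$ variables is affinely isomorphic to a face of $\mathcal P_n$. The isomorphism is the projection onto $m$ of the slots, and all schedules in the face use the same number of ON slots.*

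*Proof.* We may take $m=\lfloor n^\gamma\rfloor$, since a knapsack polytope in fewer variables is a face of one in $m$ variables. In particular, $m$ is large. The 0/1 points of a halfspace can be described by an inequality with integer coefficients of size $2^{O(m\log m)}$ [17]. So let the given polytope be the convex hull of
$$X=\Big\{g\in\{0,1\}^m:\ \sum_{j=1}^mw_jg_j\ge w_0\Big\},\qquad w_j\in\mathbb Z,\quad|w_j|\le2^{m^2}\quad(0\le j\le m).$$
Let $C$ be an integer for which Theorem 2 holds with $c=4$, and set
$$B:=3m^2,\quad\xi:=2^{-2m^2},\quad\Lambda:=\lfloor n/B^3\rfloor,\quad q:=\lfloor n/B^{C+4}\rfloor,\quad\delta:=q\varepsilon/2.$$
Let $C'\ge C+5$ be an exponent for which Theorem 3 holds with $c=C+5$. Take $\gamma:=1/(3C')$, so that $n\ge B^{C'}$.

A *pair* consists of two slots $s<t$ and a sign. Its *weight* $\omega:=\rho^t-\rho^s$ lies between $(t-s)\varepsilon$ and $G(t-s)\varepsilon$.

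*Step 1: One block of pairs for each variable.* For $j=1,\dots,m$, put $s_j:=n_1+8j\Lambda$. Block $j$ consists of three kinds of pairs.

- The *opening pair* is $(s_j,s_j+\Lambda)$, with sign $+$. Its weight satisfies $\Lambda\varepsilon\le\omega_{\rm op}\le1/8$.

- The *closing pair* is $(s_j+5\Lambda,\ s_j+5\Lambda+\Lambda')$, with sign $-$. Here $\Lambda'$ is the least integer for which its weight $\omega_{\rm cl}$ is at least $\omega_{\rm op}$. Then $\Lambda/G\le\Lambda'\le\Lambda$ and $0\le\omega_{\rm cl}-\omega_{\rm op}\le G\varepsilon$.

- The *middle pairs* come from Theorem 2, applied to the window $[s_j+2\Lambda,s_j+3\Lambda)$ and the number
$$y=\frac{\xi w_j+\omega_{\rm cl}-\omega_{\rm op}}{\rho^q-1},\qquad|y|\le\frac{2^{-m^2}+G\varepsilon}{q\varepsilon}\le1.$$
For each $t$ with $e_t\ne0$, we take the pair $(t,t+q)$ with sign $e_t$. Its weight is $\rho^t(\rho^q-1)$.

The pairs occupy disjoint time intervals, and every weight is at least $2\delta$. Since $\rho^q-1\le1$,
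$$\text{the signed weights in block }j\text{ sum to }\xi w_j,\text{ up to an error of at most }2^{-B}.\tag{9}$$
The middle weights of a block total at most $B^CGq\varepsilon\le\Lambda\varepsilon/2$. Hence, for every pair other than an opening pair, the signed sum $D$ of the earlier weights in its block satisfies
$$2\delta\le D\le3/16.\tag{10}$$

*Step 2: The intended schedules.* The free slots are the slots of all pairs, together with a final slot $n_1+8(m+1)\Lambda$. For large $m$, they satisfy the spacing condition of Theorem 3 with $c=C+5$.

Given $g\in\{0,1\}^m$, switch ON exactly one slot of each pair in block $j$. For a $+$ pair, this is the later slot if and only if $g_j=1$. For a $-$ pair, it is the later slot if and only if $g_j=0$. Leave the final slot OFF. Call this assignment $u(g)$, and take $b:=u(0)$ in Theorem 3. Under $u(g)$, a completed pair contributes $g_j$ times its signed weight to the left side of (8).

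For a pair $(s,t)$ of weight $\omega$, choose the numbers $\mu$ as follows.

| Pair | $\mu$ at $s$ | $\mu$ at $t$ |
|---|---|---|
| opening pair | $2G$ | $1/2$ |
| any other $+$ pair | $\rho^s-\delta$ | $1/2$ |
| $-$ pair | $2G$ | $\omega-\delta$ |

At the final slot, take $\mu=\xi(1/2-w_0)$. Fix the remaining controls by Theorem 3, and fix the final slot to OFF. Fixing coordinates to 0 or 1 defines a face of $\mathcal P_n$.

*Step 3: Removing all other schedules.* We treat the pairs in order of time, passing to a smaller face at each one. Suppose that all schedules of the current face have the intended form on the pairs before $(s,t)$, and that $(s,t)$ belongs to block $j$. The earlier pairs contribute
$$z=Dg_j+z'$$
to the left side of (8). Here the first term is absent for an opening pair, and $z'$ comes from the completed blocks.

Since $\delta$ is at least an inverse power of $m$, (9) gives $|z'|\le m(2^{-m^2}+2^{-B})\le\delta/4$. The errors $|\widetilde\mu-\mu|$ are also at most $\delta/4$. By (10), we always have $-\delta/4\le z\le1/4$. For a pair other than an opening pair,
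$$z\ge7\delta/4\ \text{ if }g_j=1,\qquad z\le\delta/4\ \text{ if }g_j=0.\tag{11}$$

Consider first a $+$ pair, whose reference values are $(1,0)$. The left side of (8) at $t$ is $z+\rho^s(u_s-1)+\rho^tu_t$. It is at most $-3/4$ if $u_s=u_t=0$, and at least $z$ otherwise. So the constraint at $t$ is equivalent to $u_s+u_t\ge1$.

For an opening pair, the constraint at $s$ always holds. We pass to the face $u_s+u_t=1$ and define $g_j:=u_t$.

For any other $+$ pair, the constraint at $s$ reads $z+\rho^su_s\ge\delta$, up to an error of at most $\delta/4$. By (11), the two constraints of the pair are equivalent to
$$u_s+g_j\ge1,\qquad u_s+u_t\ge1.$$
We pass to the face on which both are tight, where $(u_s,u_t)=(1-g_j,g_j)$.

Now consider a $-$ pair, whose reference values are $(0,1)$. The constraint at $s$ always holds. Up to an error of at most $\delta/4$, the constraint at $t$ reads
$$z+\rho^s(u_s+u_t-1)+\omega u_t\ge\delta.$$
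It holds if $u_t=1$, because $\omega\ge2\delta$. It fails for $(u_s,u_t)=(0,0)$. For $(1,0)$, it holds if and only if $g_j=1$, by (11). It is therefore equivalent to
$$u_t+g_j\ge1,\qquad u_s+u_t\ge1.$$
We pass to the face on which both are tight, where $(u_s,u_t)=(g_j,1-g_j)$.

In every case, $g_j$ is a coordinate of $u$, and the inequalities made tight are linear and valid on the current face. We thus end with a face of $\mathcal P_n$ whose vertices are exactly the feasible schedules of the form $u(g)$. The same calculations show that every $u(g)$ satisfies the constraints of all pairs.

*Step 4: The last constraint.* It follows that $u(g)$ is feasible if and only if (8) holds at the final slot. By (9), after division by $\xi$, that inequality reads
$$\sum_jw_jg_j\ge w_0-\tfrac12,$$
up to an error of at most $(m+1)2^{-m^2}<1/2$. By integrality, it is equivalent to $g\in X$.

The map $g\mapsto u(g)$ is affine, and its inverse reads off the later slots of the opening pairs. Each pair contains exactly one ON slot, so the number of ON slots does not depend on $g$. ∎

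**Remark 2. The role of A2.** Some condition of this kind is necessary. If on $[0,T]$ the OFF trajectory stays below $U$ and the ON trajectory stays above $L$, then $\mathcal P_n$ is the unit cube for large $n$. The lower limit can take the place of the upper one: Theorem 4 also holds if $0<\alpha(\widehat\theta_a-L)<\beta P$ and the ON trajectory reaches $L$ before $T$. Replacing $u$ by $1-u$ and $U-\theta$ by $\theta-L$ gives (2) and (3) again.

## 6 Consequences for Direct Numerical Solution

An *exact linear formulation* of a polytope is a system of linear equations and inequalities, possibly with auxiliary variables, whose solution set projects onto the polytope. Its size is the number of inequalities. An *exact semidefinite formulation* uses a linear matrix inequality instead, and its size is the order of the matrix.

We use two published bounds for the correlation polytope
$$\mathrm{COR}(p):=\operatorname{conv}\{(x_ix_j)_{i\le j}:x\in\{0,1\}^p\}.$$
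Its linear formulations have size at least $1.5^p$ (Kaibel and Weltge [18], sharpening [10]). Its semidefinite formulations have size $2^{\Omega(p^{2/13})}$ (Lee, Raghavendra and Steurer [19]).

**Theorem 5.** *Fix any data satisfying A1 and A2.*

*(i) For all large $n$, every exact linear or semidefinite formulation of $\mathcal P_n$ has size at least $2^{n^{\gamma'}}$, where $\gamma'>0$ is an absolute constant. The same holds for the convex hull of the feasible set of (1), for a suitable budget $E$ depending on $n$.*

*(ii) Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time algorithm finds an optimal schedule for (1) from the budget $E$ and positive integer prices $\widehat\pi_1,\dots,\widehat\pi_n$ written in binary.*

*Proof.* We first realize $\mathrm{COR}(p)$ as a face of a knapsack polytope by aggregating equations, in the spirit of [8, 9]. Take $p^2$ binary variables $x_i$ and $y_{ij},y'_{ij}$ for $i<j$. The equations
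$$x_i+x_j-2y_{ij}-y'_{ij}=0$$
say that $y_{ij}=x_ix_j$ and that $y'_{ij}$ indicates $x_i\ne x_j$. Number their left sides $r_0,r_1,\dots$. These are integers of absolute value at most 3, so $\sum_l4^lr_l=0$ if and only if they all vanish. Hence the knapsack polytope defined by $\sum_l4^lr_l\ge0$ has a face affinely isomorphic to $\mathrm{COR}(p)$.

By Theorem 4, $\mathcal P_n$ has such a face $F$ whenever $n$ is large and $p^2\le n^\gamma$. All its schedules have the same number $E$ of ON slots. So $F$ is also a face of the convex hull of the feasible set of (1) with this budget.

(i) Adding one equation to a formulation of a polytope gives a formulation of any chosen face. Apply the two quoted bounds with $p=\lfloor n^{\gamma/2}\rfloor$. Any $\gamma'<\gamma/13$ will do.

(ii) For large $p$, let $n:=\lceil p^{2/\gamma}\rceil$. A face of a 0/1 polytope is the set of minimizers of an integer vector of polynomial bit length. Indeed, one can sum at most $n$ integer facet normals, each of polynomial bit length [20, Chapter 10]. Let $\pi^0$ be such a vector for $F$. The advice for input size $p$ consists of $n$, $\pi^0$, $E$, and the slots that carry the variables $y'_{ij}$.

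Given a graph on $p$ vertices, start from the prices $p^2\pi^0$, and subtract 1 at the slot of $y'_{ij}$ for each edge $ij$. Then add a common constant to make all prices positive. Because of the budget, this last change does not affect the optimizers. There are fewer than $p^2$ edges, so every optimal schedule lies in $F$, where it maximizes the number of edges with $x_i\neq x_j$. A polynomial-time algorithm for (1) would therefore solve the maximum cut problem with polynomial advice. ∎

**Remark 3. Populations.** Both conclusions extend to any fixed population with a common budget, provided one load satisfies A1 and A2 and the others have feasible schedules for large $n$. Fixing the schedules of the others defines a face, to which the same argument applies.

**Remark 4. Scope.** The results are asymptotic, and the exponent $\gamma$ from our proof is very small. Part (ii) uses prices that vary from slot to slot and have many digits. The results therefore do not explain the running time observed in [1] for 1440 slots and hourly prices. The reduction is also nonuniform, because our proof of Theorem 1 gives no polynomial-time construction. We do not claim NP-hardness under uniform reductions.

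**Remark 5. Soft comfort limits.** Exactness of the comfort constraints is essential. Given $\zeta>0$, round the temperature after each slot to a grid of spacing $\zeta/n$, and keep the grid points within $\zeta/2$ of $[L,U]$. The accumulated rounding error is at most $\zeta/2$. This standard construction gives a layered network with $O(n^2(1+(U-L)/\zeta))$ arcs. Every feasible schedule is a path in it, and every path violates the comfort range by at most $\zeta$. So a fixed tolerance on comfort allows a formulation of polynomial size.

## 7 Concluding Remarks

We have shown that the inexactness of the LP relaxation in day-ahead TCL scheduling cannot be removed by any linear or semidefinite formulation of polynomial size. This holds for a single load, under A1 and A2, however small the heat exchange rate $\alpha>0$ may be. The cause is the slight dependence of a cooling pulse's lasting effect on its timing, which on a fine grid is enough to encode arbitrary knapsack constraints. Two questions remain open: whether the reduction can be made uniform, and what the exact complexity of (1) is when the price is constant on each of a fixed number of market periods.

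## References

1. Halder A, Geng X, Fontes FACC, Kumar PR, Xie L. Optimal power consumption for demand response of thermostatically controlled loads. *Optim Control Appl Methods.* 2019;40(1):68–84. arXiv:1609.07229.
2. Fontes FACC, Halder A, Becerril J, Kumar PR. Optimal control of thermostatic loads for planning aggregate consumption: characterization of solution and explicit strategies. 2019. arXiv:1903.00988.
3. Mathieu JL, Kamgarpour M, Lygeros J, Andersson G, Callaway DS. Arbitraging intraday wholesale energy market prices with aggregations of thermostatic loads. *IEEE Trans Power Syst.* 2015;30(2):763–772.
4. Fink J, Hurink JL. Minimizing costs is easier than minimizing peaks when supplying the heat demand of a group of houses. *Eur J Oper Res.* 2015;242(2):644–650.
5. Buchheim C. Extended formulations for binary optimal control problems. 2024. arXiv:2401.03942.
6. Florian M, Lenstra JK, Rinnooy Kan AHG. Deterministic production planning: algorithms and complexity. *Manage Sci.* 1980;26(7):669–679.
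7. Coniglio S, Koster AMCA, Spiekermann N. Lot sizing with storage losses under demand uncertainty. *J Comb Optim.* 2018;36:763–788.
8. Pokutta S, Van Vyve M. A note on the extension complexity of the knapsack polytope. *Oper Res Lett.* 2013;41(4):347–350.
9. Avis D, Tiwary HR. On the extension complexity of combinatorial polytopes. *Math Program.* 2015;153:95–115.
10. Fiorini S, Massar S, Pokutta S, Tiwary HR, de Wolf R. Exponential lower bounds for polytopes in combinatorial optimization. *J ACM.* 2015;62(2):17.
11. Billera LJ, Sarangarajan A. All 0-1 polytopes are traveling salesman polytopes. *Combinatorica.* 1996;16:175–188.
12. Feng DJ. On the topology of polynomials with bounded integer coefficients. *J Eur Math Soc.* 2016;18:181–193.
13. Bloch A, Pólya G. On the roots of certain algebraic equations. *Proc London Math Soc.* 1932;33:102–114.
14. Borwein P, Erdélyi T, Kós G. Littlewood-type problems on [0,1]. *Proc London Math Soc.* 1999;79:22–46.
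15. Hua LK. On Tarry's problem. *Q J Math.* 1938;9:315–320.
16. Gandikota V, Ghazi B, Grigorescu E. NP-hardness of Reed–Solomon decoding, and the Prouhet–Tarry–Escott problem. *SIAM J Comput.* 2018;47(4):1547–1584.
17. Muroga S, Toda I, Takasu S. Theory of majority decision elements. *J Franklin Inst.* 1961;271:376–418.
18. Kaibel V, Weltge S. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete Comput Geom.* 2015;53:397–401.
19. Lee JR, Raghavendra P, Steurer D. Lower bounds on the size of semidefinite programming relaxations. In: *Proc 47th ACM Symposium on Theory of Computing.* 2015:567–576.
20. Schrijver A. *Theory of Linear and Integer Programming.* Wiley; 1986.
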